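\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\map}[1]{\mathcal{#1}}
\newcommand{\spc}[1]{\mathcal{#1}}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{A sharp threshold for long-distance entanglement in quantum networks with coherent routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A particle sent along noisy paths in superposition can carry classical information over any distance, even when no single path can. Kristj\'ansson, Zhong, Munson and Chiribella showed that, for two paths with identical repeaters, this happens exactly when the largest singular value $s_1$ of the link's vacuum interference operator is 1. We show that the second singular value $s_2$ decides whether entanglement survives too. We consider $m\ge2$ parallel paths of identical, independent, finite-dimensional links, with a message-independent path state and arbitrary single-particle repeaters, which may vary between nodes and paths. For the links covered by the earlier theorem, entanglement can be distilled by two-way classical communication at a rate that does not vanish with distance if and only if $s_1=1$ and $s_2>1/(m-1)$. For the same links, if $s_1=1$, the optimal long-distance Holevo information is $\log_2[1+(m-1)m^{-m/(m-1)}]$. This is also the classical capacity when $s_2\le1/(m-1)$, so the two-path capacity is exactly $\log_2(5/4)$. We extend the entanglement criterion to all finite-dimensional links, and show that sufficiently many paths give positive unassisted quantum capacity at every distance whenever $s_1=1$ and $s_2>0$.
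\end{abstract}

\maketitle

\section{Introduction}

Noise accumulates along a chain of communication links. If each relay handles one finite system at a time, only perfectly protected information gets through a very long chain. For classical line networks, Niesen, Fragouli and Tuninetti showed that the limiting capacity is governed by zero-error codes \cite{NFT}. Related results hold for iterated quantum channels \cite{SRD,FRT}. Masajada, Philip and Streltsov recently proved that entanglement survives an arbitrarily long chain, with local operations and classical communication between links, if and only if the link has a correctable subspace \cite{MPS}.

These results concern a carrier that follows one route. A quantum particle can follow several at once, and their interference can reduce noise \cite{Gisin,Abbott,CK,KMC}. Operations that depend on the path give further gains \cite{Guerin,Rubino}. Kristj\'ansson, Zhong, Munson and Chiribella \cite{KZMC} applied path superposition to long chains. Their main theorem treats links whose classical capacity along a definite path tends to zero for every repeater. It says that two superposed paths, with the same repeater at every node, can keep a positive classical capacity if and only if the link's vacuum interference operator has singular value 1. It does not determine the optimal rate or address quantum information. Later work on multi-node networks has optimised fidelities variationally \cite{Chan}, and has studied entanglement generation under correlated depolarising noise when the path is measured and reset at every node \cite{Pellitteri}.

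Here we strengthen the theorem of Ref.~\cite{KZMC}, allowing any number $m$ of paths and a different repeater at each node of each path. Under the same hypothesis on the link, we find three regimes, in which a long network transmits nothing, only classical information, or also entanglement. The regime is fixed by the two largest singular values of the vacuum interference operator. We compute the optimal Holevo information in all three regimes and the classical capacity in the first two, which include all two-path networks. We then remove the hypothesis and characterise the finite-dimensional links over which entanglement survives in this model. Finally, we determine when some number of paths allows quantum communication without classical assistance.

\section{Results}

{\bf Networks with $m$ paths and arbitrary repeaters.}
We use the framework of Refs.~\cite{CK,KZMC}. Hilbert spaces are finite-dimensional and logarithms are in base 2. A link is a channel $\map E:\spc L(\spc H_X)\to\spc L(\spc H_Y)$, with $\dim\spc H_X\ge2$, together with a vacuum extension. The extension has Kraus operators $E_i\oplus\alpha_i\ketbra{\rm vac}{\rm vac}$, where $\sum_i|\alpha_i|^2=1$. It enters only through the vacuum interference operator $F=\sum_i\bar\alpha_iE_i$. We call the pair $(\map E,F)$ an \emph{extended channel}. Such pairs compose entry by entry.

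Let $1\ge s_1\ge s_2\ge\cdots$ be the singular values of $F$, padded with zeros. We fix singular vectors with
\begin{equation}
F\ket\phi=s_1\ket\zeta,\qquad F\ket{\phi'}=s_2\ket{\zeta'},
\end{equation}
where $\ket{\zeta'}$ is used only if $s_2>0$. Let $\nu$ be the number of singular values equal to 1. Let $M$ be the largest number of input states that $\map E$ maps to mutually orthogonal outputs. The link \emph{has a correctable qubit} if it becomes the identity on a qubit after suitable encoding and decoding channels.

The sender and receiver are joined by $m$ paths, each made of $n$ independent copies of the link. Between consecutive links sits a repeater, which is an arbitrary extended channel $(\map R,G)$ from $Y$ to $X$. It acts on one particle at a time, and may depend on the node, the path and $n$. The links and repeaters of path $a$ compose to an extended channel $(\map N_a,K_a)$. The path starts in a state $\sum_a\sqrt{p_a}\ket a$ that does not depend on the message. The end-to-end channel is then \cite{CK,Chan}
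\begin{equation}\label{eq:S}
\map S(\rho)=\sum_{a}p_a\,\map N_a(\rho)\otimes\ketbra aa+\sum_{a\ne b}\sqrt{p_ap_b}\,K_a\rho K_b^\dag\otimes\ketbra ab .
\end{equation}

We consider the Holevo information $\chi$, the classical capacity $C$ and the quantum capacity $Q$. We also consider the quantum and secret-key capacities $Q_\leftrightarrow$ and $P_\leftrightarrow$, assisted by two-way classical communication between sender and receiver. They satisfy $Q\le Q_\leftrightarrow\le P_\leftrightarrow$. For fixed $m$, define
\begin{equation}\label{eq:limit}
C^\infty:=\lim_{n\to\infty}\ \sup\ C(\map S),
\end{equation}
where the supremum is over all repeaters and all distributions $p$. Define $\chi^\infty,Q^\infty,Q^\infty_\leftrightarrow,P^\infty_\leftrightarrow$ in the same way. These limits exist (see Methods).

\medskip
{\bf Entanglement through asymptotically long sequences of amplitude damping channels.}
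The amplitude damping channel with $0<\gamma<1$ has Kraus operators $E_0=\ketbra00+\sqrt{1-\gamma}\ketbra11$ and $E_1=\sqrt\gamma\ketbra01$. If its environment is undisturbed in the absence of a particle, then $F=E_0$, so $s_1=1$ and $s_2=\sqrt{1-\gamma}$. Its only pure output is $\ket0$, so $M=1$. The following protocol nevertheless distributes entanglement. We describe it for any link with $s_1=1$; such a link maps $\ket\phi$ to the pure state $\ket\zeta$ (see Methods).

For a unit vector $\ket g\in\spc H_Y$, let $\mathsf R_g$ be the repeater with
\begin{equation}\label{eq:reset}
\map R(\rho)=\tr(\rho)\ketbra\phi\phi,\qquad G=\ketbra\phi g .
\end{equation}
On path $a$, use $\mathsf R_{g_a}$ at the first node and $\mathsf R_\zeta$ at all later nodes. Then $\map N_a(\rho)=\tr(\rho)\ketbra\zeta\zeta$ and $K_a=\ketbra\zeta{v_a}$, where $\ket{v_a}=F^\dag\ket{g_a}$. For every $n\ge2$ we obtain $\map S(\rho)=\ketbra\zeta\zeta\otimes\Lambda(\rho)$, with
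\begin{equation}\label{eq:Lambda}
\Lambda(\rho)=\tr(\rho)\,\hat p+\sum_{a\ne b}\sqrt{p_ap_b}\,\braket{v_a|\rho|v_b}\ketbra ab,\qquad \hat p:=\sum_ap_a\ketbra aa .
\end{equation}
The Choi operator of $\Lambda$ is the complex conjugate of $(I\otimes\hat p^{1/2})J(I\otimes\hat p^{1/2})$, where
\begin{equation}\label{eq:J}
J=I\otimes I+\sum_{a\ne b}\ketbra{v_a}{v_b}\otimes\ketbra ab .
\end{equation}

Suppose $s_2>0$. Take $p_a=1/m$, put $\omega=e^{2\pi i/m}$, and choose
\begin{equation}\label{eq:g}
\ket{g_a}=\cos\theta\ket\zeta+\omega^a\sin\theta\ket{\zeta'},\qquad\text{so that}\qquad
\ket{v_a}=\cos\theta\ket\phi+\omega^as_2\sin\theta\ket{\phi'} .
\end{equation}
We test $J^\Gamma$, the partial transpose of $J$ on the path, on the vector $\ket x=\sum_a\ket{x_a}\ket a$ with $\ket{x_a}=\omega^{-a}\ket\phi-\sin\theta\ket{\phi'}$. We have
\[
\braket{x_b|v_a}\braket{v_b|x_a}=\omega^{b-a}\cos^2\theta-2s_2\cos\theta\sin^2\theta+\omega^{a-b}s_2^2\sin^4\theta
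\]
and $\sum_{a\ne b}\omega^{a-b}=-m$. Therefore
\begin{equation}\label{eq:NPT}
\braket{x|J^\Gamma|x}=\sum_a\braket{x_a|x_a}+\sum_{a\ne b}\braket{x_b|v_a}\braket{v_b|x_a}
=m\sin^2\theta\left[2-s_2^2\sin^2\theta-2(m-1)s_2\cos\theta\right].
\end{equation}
If $(m-1)s_2>1$, the choice $\cos\theta=1/[(m-1)s_2]$ makes this negative. Restricting the input to the span of $\ket\phi$ and $\ket{\phi'}$ gives a $2\times m$ Choi state with non-positive partial transpose. Every such state has positive distillable entanglement \cite{HHH97,DCLB}. The state does not depend on $n$, so $Q_\leftrightarrow^\infty>0$.

For amplitude damping the condition reads $\gamma<1-(m-1)^{-2}$. Three paths thus suffice for every $\gamma<3/4$.

\medskip
{\bf Characterisation for links with no error-free bit.}
The theorem of Ref.~\cite{KZMC} assumes that the classical capacity of $\map E\circ(\map Q\circ\map E)^{n-1}$ tends to zero for every channel $\map Q$. This assumption is equivalent to $M=1$ (Appendix~\ref{app:main}). Under it, no choice of repeaters improves on the threshold just found. Define
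\begin{equation}
Z_m:=\log\left[1+(m-1)\,m^{-m/(m-1)}\right],
\end{equation}
the capacity of the classical $Z$-channel with error probability $1/m$.

\begin{theorem}\label{thm:main}
Let $(\map E,F)$ be a link with $M=1$, and let $m\ge2$.
\begin{enumerate}
\item If $s_1<1$, then $\chi^\infty=C^\infty=0$ and $Q^\infty_\leftrightarrow=P^\infty_\leftrightarrow=0$.
\item If $s_1=1$ and $s_2\le1/(m-1)$, then $\chi^\infty=C^\infty=Z_m$ and $Q^\infty_\leftrightarrow=P^\infty_\leftrightarrow=0$.
\item If $s_1=1$ and $s_2>1/(m-1)$, then $\chi^\infty=Z_m\le C^\infty\le\log(2-1/m)$ and $P^\infty_\leftrightarrow\ge Q^\infty_\leftrightarrow>0$.
\end{enumerate}
If all paths are required to use the same sequence of repeaters, the conclusions of item 2 hold whenever $s_1=1$, for every $m\ge 2$. The rate $Z_m$ is attained with the repeater $\mathsf R_\zeta$ at every node.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its main ingredient is a separable decomposition of $J$ that holds right up to the threshold (Appendix~\ref{app:sep}).

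For $m=2$ the third case cannot occur. Theorem~\ref{thm:main} then contains the criterion of Ref.~\cite{KZMC}, extends its converse to arbitrary repeaters, and shows that the capacity is either $0$ or $\log(5/4)$. Ref.~\cite{KZMC} reached $\log(5/4)$ for a realisation of the $Z$-channel, and the gain from many paths of reset channels goes back to Ref.~\cite{CK}. The new point about these rates is that they are optimal, in the sense stated, and common to all links with $M=1$ and $s_1=1$.

\medskip
{\bf Extension to all links.}
When $M\ge2$, a repeater may be able to send an error-free flag down its path. This can lower the entanglement threshold, and the next theorem says exactly when.

\begin{theorem}\label{thm:all}
Let $(\map E,F)$ be any link, and let $m\ge2$. Then
\begin{equation}\label{eq:Cbound}
\log M\le C^\infty\le\log\left[M+(1-1/m)\,\nu\right].
\end{equation}
Moreover, each of the statements $Q^\infty_\leftrightarrow>0$ and $P^\infty_\leftrightarrow>0$ holds if and only if at least one of the following does:
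\begin{enumerate}
\item[(a)] $\map E$ has a correctable qubit;
\item[(b)] $s_1=1$ and $s_2>1/(m-1)$;
\item[(c)] $s_1=1$, $s_2>0$, and some input state is mapped by $\map E$ to a state orthogonal to $\ket\zeta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:all}. Condition (a) is the definite-path criterion of Ref.~\cite{MPS}. Conditions (b) and (c) are what coherent routing adds. The choice of $\ket\zeta$ in (c) is immaterial: it is unique up to phase unless $s_2=1$, in which case (a) holds.

Since $\nu\le M$, Eq.~\eqref{eq:Cbound} shows that coherent routing adds less than one bit to the long-distance classical capacity. One bit is the best constant. To see this, let $\map E$ be the identity on $\mathbb C^d$ tensored with the reset of a qubit to $\ket0$, and let $F=I\otimes\ketbra00$. Then $M=d$, and identity repeaters give the rate $\log d+Z_m$, where $Z_m\to1$ as $m\to\infty$.

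\medskip
{\bf Many paths and unassisted quantum communication.}
With enough paths, classical assistance is not needed.

\begin{theorem}\label{thm:many}
Let $(\map E,F)$ be a link with $s_1=1$ and $s_2>0$. Then $Q^\infty>0$ for all sufficiently large $m$, and
\begin{equation}
\liminf_{m\to\infty}Q^\infty_\leftrightarrow\ge\frac{2s_2^2}{(1+s_2)^2}.
\end{equation}
Consequently, a link with no correctable qubit has $Q^\infty>0$ for some $m$ if and only if $s_1=1$ and $s_2>0$.
\end{theorem}

The proof is in Appendix~\ref{app:many}. The theorem covers the amplitude damping link for every $\gamma<1$, although for $\gamma\ge1/2$ even a single link, used on a definite path, has zero quantum capacity.

\section{Discussion}

For links with no error-free bit, $s_1$ decides whether anything survives a long coherently routed network, and $s_2$ decides whether entanglement does. The two play different roles. When $s_1=1$, a particle in the state $\ket\phi$ leaves no record of its route, so the path can store information indefinitely. The sender cannot write to the path, however, and the message must cross one noisy link before any repeater acts. The value $s_2$ limits how much coherence the repeaters can then move to the path. There is no conflict with Ref.~\cite{MPS}, because message and path together do have a protected subspace.

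As in Ref.~\cite{KZMC}, the effect needs an ideal link. Any dephasing between particle and vacuum on every link makes $s_1<1$. By Theorem~\ref{thm:all}, superposition then changes neither the limiting classical capacity nor the survival of entanglement.

Three questions remain open. We have not determined $C^\infty$ in the third regime of Theorem~\ref{thm:main}, where entangled codewords might beat $Z_m$. We do not know the exact value of $Q^\infty_\leftrightarrow$ above the threshold. Nor do we know the least number of paths for which $Q^\infty>0$.

\section{Methods}

From here on we write $x$ for $\ket x$ and $xy^\dag$ for $\ketbra xy$.

{\em Extended channels.}
An operator $K$ is the vacuum interference operator of some extension of a channel $\map N$ if and only if the map $\map N-K(\cdot)K^\dag$ is completely positive. Indeed, given Kraus operators $N_i$ and amplitudes $\alpha_i$, this map has Kraus operators $N_i-\alpha_iK$. Conversely, one can take $K$ as a Kraus operator with amplitude 1 and give the others amplitude 0. Hence extended channels between two fixed spaces form a compact set, $\|K\|\le1$, and Eq.~\eqref{eq:reset} defines a valid repeater.

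The Kraus operators $T_j$ of $\map N-K(\cdot)K^\dag$ satisfy $\sum_jT_j^\dag T_j=I-K^\dag K$. They therefore annihilate every $x$ with $\|Kx\|=\|x\|$, and so
\begin{equation}\label{eq:dark}
\map N(xy^\dag)=Kxy^\dag K^\dag\quad\text{for all $y$, whenever }\|Kx\|=\|x\| .
\end{equation}
Thus $\map E$ acts isometrically on a subspace of dimension $\nu$. In particular $\nu\le M$, a link with $\nu\ge2$ has a correctable qubit, and $\map E(\phi\phi^\dag)=\zeta\zeta^\dag$ if $s_1=1$.

Applying an extended channel $(\map N_a,K_a)$ on each path is a channel on message and path. It is the sum of conjugation by $\bigoplus_aK_a$ and the maps $\map N_a-K_a(\cdot)K_a^\dag$ on the diagonal blocks. Lengthening the paths is therefore a post-processing of $\map S$. The suprema in Eq.~\eqref{eq:limit} are non-increasing in $n$, and the limits exist.

{\em Passing to the limit.}
A \emph{limit network} is a limit of channels \eqref{eq:S} along a sequence with $n\to\infty$ and $m$ fixed. By compactness, every such sequence has a subsequence on which $p$ and all $(\map N_a,K_a)$ converge. The quantities $\chi$ and $C$ are continuous in the channel \cite{LS}. An upper bound on either of them for all limit networks is thus an upper bound on $\chi^\infty$ or $C^\infty$.

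For the assisted capacities we use a theorem of Christandl and M\"uller-Hermes \cite{CMH}, in the following form. If every output $({\rm id}\otimes\map S)(\rho_{RX})$ is bounded above by a separable positive operator of trace at most $t$, then $P_\leftrightarrow(\map S)\le\log t$. Suppose $\map S_n\to\map S$, where $\map S$ is entanglement breaking, that is, has a separable Choi operator. Let $\epsilon_n$ be the operator-norm distance between the unnormalised Choi operators. Then
\[
({\rm id}\otimes\map S_n)(\rho)\le({\rm id}\otimes\map S)(\rho)+\epsilon_n\,\rho_R\otimes I .
\]
The right side is separable and has trace $1+\epsilon_nm\dim\spc H_Y\to1$. Hence
\begin{equation}\label{eq:EB}
\text{all limit networks are entanglement breaking}\ \Longrightarrow\ Q^\infty_\leftrightarrow=P^\infty_\leftrightarrow=0 .
\end{equation}

\appendix

\section{The structure of limit networks}\label{app:limit}

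The next lemma combines a standard recurrence argument for compact semigroups with the structure theorem for fixed points \cite{Lindblad,BNPV}. That theorem says that, for a channel $\map C$ on $\spc L(\spc H)$, there are a decomposition $\spc H=\spc H_0\oplus\bigoplus_j(\mathbb C^{d_j}\otimes\spc H_j)$ and states $\sigma_j$ on $\spc H_j$ such that the fixed points of $\map C$ are the elements of $0\oplus\bigoplus_j\spc L(\mathbb C^{d_j})\otimes\sigma_j$.

\begin{lemma}\label{lem:limit}
Every limit network is a post-processing of a channel $\map S_0$ of the form \eqref{eq:S}, built from extended channels $(\map B_a,L_a)$ from $X$ to $X$. Each of these pairs $(\map B,L)$ equals $(\map R\circ\map E,GF)$ for some repeater $(\map R,G)$, and has the following properties.
\begin{enumerate}
\item[(i)] The rank of $L$ is at most $\nu$.
\item[(ii)] $\map B$ is a composition of two channels through a system of dimension at most $M$. If $\map E$ has no correctable qubit, $\map B$ is entanglement breaking.
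\item[(iii)] If $\nu=1$, $L\ne0$ and $\map E^\dag(\zeta\zeta^\dag)$ is positive definite, then $\map B(\rho)=\tr(\rho)\phi\phi^\dag$ and $L=\phi v^\dag$, where $v=F^\dag g$ and $\|g\|\le1$.
\end{enumerate}
If all paths use the same sequence of repeaters, the pairs can be chosen equal.
\end{lemma}

\begin{proof}
The pairs $(\map R\circ\map E,GF)$ form a compact set $\mathfrak S$ that is closed under composition. A path of $n$ links is $(\map E,F)\circ t_{n-1}\circ\cdots\circ t_1$ with $t_k\in\mathfrak S$. Put $b_k=t_k\circ\cdots\circ t_1$. By the pigeonhole principle, there are $k<l$ such that the distance between $b_k$ and $b_l$ tends to zero as $n\to\infty$. We have $b_l=c\circ b_k$ with $c\in\mathfrak S$, and the whole path is $b_k$ followed by an extended channel from $X$ to $Y$. Pass to a subsequence on which $p$ and these three factors converge, on every path. Identical paths are given identical factors.

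In the limit, each path is some $(\map B,L)=(\map R\circ\map E,GF)$ followed by an extended channel, which proves the first claim. There is also a pair $(\map C,G'F)\in\mathfrak S$, with $\map C=\map R'\circ\map E$, such that
\[
\map C\circ\map B=\map B,\qquad G'FL=L .
\]

(i) Every $x$ in the range of $L$ satisfies $G'Fx=x$, so $\|Fx\|=\|x\|$. Such vectors form a subspace of dimension $\nu$.

(ii) All outputs of $\map B$ are fixed by $\map C$. In the decomposition above, the $\sum_jd_j$ states $\ketbra ii\otimes\sigma_j$ are mutually orthogonal, and $\map R'$ recovers them after $\map E$. Their images under $\map E$ are therefore mutually orthogonal, and $\sum_jd_j\le M$. Measuring $j$, discarding $\spc H_j$ and preparing $\sigma_j$ again leaves the outputs of $\map B$ unchanged. This factors $\map B$ through dimension $\sum_jd_j$. If some $d_j\ge2$, then $\map E$ has a correctable qubit. Otherwise the intermediate system is classical.

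(iii) By the proof of (i), the range of $L$ is spanned by $\phi$, and $G'\zeta=\phi$. Thus $L=\phi\phi^\dag GF=\phi v^\dag$ with $g=G^\dag\phi$. Since $G'$ is a contraction, $G'^\dag\phi=\zeta$, and so $\map R'^\dag(\phi\phi^\dag)\ge\zeta\zeta^\dag$. The operator $W=\map E^\dag(\zeta\zeta^\dag)$ satisfies $W\le I$ and $\phi^\dag W\phi=1$, so $W\phi=\phi$. If $\mu>0$ is its least eigenvalue, then
\[
\map C^\dag(\phi\phi^\dag)\ge W\ge\phi\phi^\dag+\mu(I-\phi\phi^\dag).
\]
For a state $\sigma$ fixed by $\map C$, the number $t=\phi^\dag\sigma\phi$ therefore satisfies $t\ge t+\mu(1-t)$, which forces $t=1$. Hence every output state of $\map B$ is $\phi\phi^\dag$.
\end{proof}

\section{Separability up to the threshold}\label{app:sep}

We use the fact that a positive operator on $\mathbb C^2\otimes\mathbb C^2$ or $\mathbb C^2\otimes\mathbb C^3$ with positive partial transpose is separable \cite{HHH96}. Write $e_a$ for the path vector $\ket a$.

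\begin{lemma}\label{lem:small}
For vectors $z_1,\dots,z_m\in\spc H$, let
\[
T(z)=\sum_{a,b}z_az_b^\dag\otimes e_ae_b^\dag+\frac m2\sum_a\left(\|z_a\|^2I-z_az_a^\dag\right)\otimes e_ae_a^\dag .
\]
Then $T(z)$ is separable if $m=2$, or if $m=3$ and $\dim\spc H\le2$.
\end{lemma}

\begin{proof}
Rescaling the $z_a$ conjugates $T(z)$ by a diagonal operator on the path, so we may take them to be unit vectors. Clearly $T(z)\ge0$. Let $x=\sum_ax_a\otimes e_a$, let $t_a$ be the component of $x_a$ orthogonal to $z_a$, and put $\Psi=\sum_ax_a\otimes z_a$. Then
\[
x^\dag T(z)^\Gamma x=\Psi^\dag\,{\tt SWAP}\,\Psi+\frac m2\sum_a\|t_a\|^2 .
\]
The antisymmetric part of $\Psi$ has norm at most $\sum_a\|t_a\|/\sqrt2$. By the Cauchy--Schwarz inequality, the first term is at least $-\frac m2\sum_a\|t_a\|^2$. So $T(z)^\Gamma\ge0$, which settles both cases when $\dim\spc H\le2$. For $m=2$ and larger $\spc H$, the operator is the direct sum of its restriction to ${\rm span}(z_1,z_2)\otimes\mathbb C^2$ and a positive product operator.
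\end{proof}

\begin{lemma}\label{lem:sep}
Let $m\ge2$, and let $F$ be an operator with $s_1\le1$ and $s_2\le1/(m-1)$. If $v_a=F^\dag g_a$ with $\|g_a\|\le1$, then the operator $J$ of Eq.~\eqref{eq:J} is separable.
\end{lemma}

\begin{proof}
For $m=2$ we have $J=T(v)+\sum_a(1-\|v_a\|^2)I\otimes e_ae_a^\dag$, and Lemma~\ref{lem:small} applies. Let $m\ge3$ and $f=1/(m-1)$.

\emph{Step 1: normalisation.} On the orthogonal complement of ${\rm span}(v_a)$, the operator $J$ is the identity. Restricting $F$ to this span preserves the relations $v_a=F^\dag g_a$ and does not increase singular values. We may thus assume that the first factor has dimension at most $m$. We may also assume that its dimension is at least 2, because $J\ge0$ is otherwise trivially separable.

Let $\phi$ be a leading right singular vector of the restricted operator, and put $\Pi=I-\phi\phi^\dag$. The singular value decomposition gives
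\[
v_a=c_a\phi+fw_a,\qquad w_a\perp\phi,\qquad|c_a|^2+\|w_a\|^2\le1 .
\]
We prove separability for all vectors of this form. The separable cone is closed, so we may assume $c_a\ne0$ and $w_a\ne0$. Put $z_a=w_a/c_a$, $r_a=\|z_a\|$ and $P_a=z_az_a^\dag/r_a^2$.

Conjugate $J$ by $I\otimes{\rm diag}(1/c_a)$. The diagonal blocks become $|c_a|^{-2}I\ge(1+r_a^2)I$, and the excess is separable. With $\mathbf 1=\sum_ae_a$ and $u_b=\mathbf 1-e_b$, it remains to decompose
\begin{align*}
J'={}&\phi\phi^\dag\otimes\Big(\mathbf 1\mathbf 1^\dag+\sum_br_b^2e_be_b^\dag\Big)+f\sum_b\left(z_b\phi^\dag\otimes e_bu_b^\dag+{\rm h.c.}\right)\\
&+\Pi\otimes\sum_b(1+r_b^2)e_be_b^\dag+f^2\sum_{a\ne b}z_az_b^\dag\otimes e_ae_b^\dag .
\end{align*}

\emph{Step 2: the last sum.} Set $(\kappa,\kappa')=(1,3/2)$ if $m=3$, and $\kappa=\kappa'=m-1$ if $m\ge4$. The operator
\[
Y=\sum_{a\ne b}z_az_b^\dag\otimes e_ae_b^\dag+\sum_br_b^2\left[\kappa P_b+\kappa'(\Pi-P_b)\right]\otimes e_be_b^\dag
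\]
is separable by Lemma~\ref{lem:small}, applied on the range of $\Pi$. For $m=3$ this range has dimension at most 2, and $Y=T(z)$. For $m\ge4$, $Y$ is the sum over all pairs $a<b$ of the two-path operators $T(z_a,z_b)$.

\emph{Step 3: a resolution of the identity.} Let $\lambda=(m-2)/m$ and
\[
H_b=\lambda(e_b-fu_b)(e_b-fu_b)^\dag+f^2u_bu_b^\dag\ge0 .
\]
Since $(e_b-fu_b)^\dag\mathbf 1=0$, we have $\sum_bH_b\mathbf 1=f\sum_bu_b=\mathbf 1$. For $x\perp\mathbf 1$, we have $x^\dag H_bx=[\lambda(1+f)^2+f^2]\,|x_b|^2=|x_b|^2$. Hence $\sum_bH_b=I$.

\emph{Step 4: one two-qubit operator for each path.} Define
\[
J_b=\phi\phi^\dag\otimes\Big(\frac{\mathbf 1\mathbf 1^\dag}m+r_b^2e_be_b^\dag\Big)+f\left(z_b\phi^\dag\otimes e_bu_b^\dag+{\rm h.c.}\right)+P_b\otimes\left(H_b+mf^2r_b^2e_be_b^\dag\right).
\]
It is supported on ${\rm span}(\phi,z_b)\otimes{\rm span}(e_b,u_b)$. Map the pairs $(\phi,z_b/r_b)$ and $(e_b,u_b)$ to standard bases; this does not affect separability. With $r=r_b$, the operator becomes $\left(\begin{smallmatrix}A&B^T\\B&D\end{smallmatrix}\right)$, where
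\[
A=\begin{pmatrix}r^2+\frac1m&\frac1m\\[2pt]\frac1m&\frac1m\end{pmatrix},\qquad
B=\begin{pmatrix}0&fr\\0&0\end{pmatrix},\qquad
D=\begin{pmatrix}\lambda+mf^2r^2&-\lambda f\\-\lambda f&(1+\lambda)f^2\end{pmatrix}.
\]
Partial transposition exchanges $B$ and $B^T$. The matrix $A$ is positive definite, with $(A^{-1})_{11}=r^{-2}$ and $(A^{-1})_{22}=r^{-2}+m$. The two Schur complements are
\[
D-BA^{-1}B^T=\begin{pmatrix}\lambda-f^2&-\lambda f\\-\lambda f&(1+\lambda)f^2\end{pmatrix},\qquad
D-B^TA^{-1}B=\begin{pmatrix}\lambda+mf^2r^2&-\lambda f\\-\lambda f&\lambda f^2\end{pmatrix}.
\]
Both have a positive lower right entry. Their determinants are $f^2(m-2-2f)/m$ and $\lambda mf^4r^2$, which are non-negative for $m\ge3$. So $J_b$ is positive with positive partial transpose, and is separable.

\emph{Step 5: the remainder.} Using $\sum_bH_b=I$, we find
\begin{align*}
J'-f^2Y-\sum_bJ_b={}&\sum_b(\Pi-P_b)\otimes\left[H_b+(1-\kappa'f^2)\,r_b^2e_be_b^\dag\right]\\
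&+\left[1-(\kappa+m)f^2\right]\sum_br_b^2P_b\otimes e_be_b^\dag .
\end{align*}
We have $\kappa'\le\kappa+m\le(m-1)^2$: the last inequality is an equality for $m=3$, and reads $2m-1\le(m-1)^2$ for $m\ge4$. The remainder is therefore a sum of positive product operators.
\end{proof}

\section{Proof of Theorem \ref{thm:all}}\label{app:all}

\emph{Classical capacity.} Decoding and re-encoding $M$ messages at each node of one path gives the lower bound.

For the upper bound it suffices to treat the channel $\map S_0$ of Lemma~\ref{lem:limit}. Put $V_a=\sqrt{p_a}\,L_a\otimes e_a$ and $V=\sum_aV_a$. Then
\[
\map S_0(\rho)=V\rho V^\dag-\sum_aV_a\rho V_a^\dag+\sum_ap_a\map B_a(\rho)\otimes e_ae_a^\dag .
\]
We have $m\sum_aV_a\rho V_a^\dag-V\rho V^\dag=\sum_{a<b}(V_a-V_b)\rho(V_a-V_b)^\dag$. So $\map S_0$ is dominated, in the completely positive order, by
\[
\rho\mapsto(1-1/m)V\rho V^\dag+\sum_ap_a\map B_a(\rho)\otimes e_ae_a^\dag .
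\]
Each of these $m+1$ terms is a channel followed by a completely positive map $\Theta_j$. For the first term the channel is the identity, and $\tr\Theta_0(I)=(1-1/m)\sum_ap_a\tr L_aL_a^\dag\le(1-1/m)\nu$ by Lemma~\ref{lem:limit}(i). For the others, Lemma~\ref{lem:limit}(ii) gives a factorisation with $\tr\Theta_a(I)\le p_aM$.

Now expand the $k$-th tensor power. In each term the channels produce a state, which is bounded by the identity. Hence $\map S_0^{\otimes k}(\rho)\le\Sigma^{\otimes k}$ for every input state $\rho$, where $\Sigma=\sum_j\Theta_j(I)$. The Holevo information is at most the largest relative entropy between an output and any fixed state. Taking that state to be $(\Sigma/\tr\Sigma)^{\otimes k}$ gives $\chi(\map S_0^{\otimes k})\le k\log\tr\Sigma$. Since $C$ is the regularisation of $\chi$, Eq.~\eqref{eq:Cbound} follows.

\emph{Each condition is sufficient.} Under (a), decode and re-encode a qubit at each node of one path. Under (b), use Eq.~\eqref{eq:NPT}.

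Under (c), choose a unit vector $\psi$ with $\zeta^\dag\map E(\psi\psi^\dag)\zeta=0$. Replace Eq.~\eqref{eq:reset} by the flagging repeater
\[
\map R(\rho)=(g^\dag\rho g)\,\phi\phi^\dag+\tr[(I-gg^\dag)\rho]\,\psi\psi^\dag,\qquad G=\phi g^\dag .
\]
Use two paths with equal weights. Take $g_1=\zeta$ and $g_2=\zeta'$ at their first nodes, and $g=\zeta$ at all later nodes. A link followed by a later repeater preserves both $\phi\phi^\dag$ and $\psi\psi^\dag$. Let the receiver project the message onto $\zeta$. For every $n\ge2$, the resulting map has Choi operator conjugate to
\[
\tfrac12\sum_{a=1,2}\map E^\dag(g_ag_a^\dag)\otimes e_ae_a^\dag+\tfrac12s_2\left(\phi\phi'^\dag\otimes e_1e_2^\dag+{\rm h.c.}\right).
\]
Compress its partial transpose to the vectors $\phi'\otimes e_1$ and $\phi\otimes e_2$. The off-diagonal entry is $s_2/2>0$, while the second diagonal entry is $\frac12\zeta'^\dag\map E(\phi\phi^\dag)\zeta'=0$. So the partial transpose is not positive, even with the input restricted to ${\rm span}(\phi,\phi')$. The parties thus obtain a fixed distillable state \cite{HHH97,DCLB} with a fixed positive probability, and $Q^\infty_\leftrightarrow>0$.

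\emph{One of the conditions is necessary.} Suppose (a), (b) and (c) all fail. By Eq.~\eqref{eq:EB} and Lemma~\ref{lem:limit}, it suffices to show that $\map S_0$ is entanglement breaking. Since (a) fails, $\nu\le1$ and every $\map B_a$ is entanglement breaking. There are three cases.

If $s_1<1$, then all $L_a$ vanish, and $\map S_0(\rho)=\sum_ap_a\map B_a(\rho)\otimes e_ae_a^\dag$ is entanglement breaking.

If $s_1=1$ and $s_2=0$, put $\Pi=I-\phi\phi^\dag$. Then $F\Pi=0$, so $L_a\Pi=0$. Eq.~\eqref{eq:dark} gives $\map E(\phi y^\dag)=0$ for $y\perp\phi$, and the same holds for each $\map B_a$. Hence
\[
\map S_0(\rho)=(\phi^\dag\rho\phi)\,\map S_0(\phi\phi^\dag)+\sum_ap_a\map B_a(\Pi\rho\Pi)\otimes e_ae_a^\dag ,
\]
and every term has a separable Choi operator.

If $s_1=1$ and $s_2>0$, then $s_2\le1/(m-1)$ because (b) fails, and $\map E^\dag(\zeta\zeta^\dag)$ is positive definite because (c) fails. The paths with $L_a=0$ contribute only the terms $p_a\map B_a(\rho)\otimes e_ae_a^\dag$, whose Choi operators are separable. By Lemma~\ref{lem:limit}(iii), the other paths contribute $\phi\phi^\dag\otimes\Lambda(\rho)$. Here $\Lambda$ is given by Eq.~\eqref{eq:Lambda}, with $p_a$ and $v_a$ set to zero wherever $L_a=0$. Its Choi operator is separable by Lemma~\ref{lem:sep}. \qed

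\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{The hypothesis.} If $M\ge2$, a repeater that measures and re-prepares transmits one bit over any distance. If $M=1$, Lemma~\ref{lem:limit}(ii) shows that every limit of ever longer definite paths is a constant channel, so their capacity tends to zero. Thus the hypothesis of Ref.~\cite{KZMC} is equivalent to $M=1$.

\emph{Consequences of Theorem~\ref{thm:all}.} Let $M=1$. Then $\nu\le1$. Conditions (a) and (c) fail, since each would give two inputs with orthogonal outputs. Theorem~\ref{thm:all} therefore proves item 1, the claims about $Q^\infty_\leftrightarrow$ and $P^\infty_\leftrightarrow$ in items 2 and 3, and the bound $C^\infty\le\log(2-1/m)$. From now on $s_1=1$.

\emph{The rate $Z_m$ is attained.} Use $\mathsf R_\zeta$ at every node, with uniform $p$, so that all $v_a=\phi$. Then $\Lambda$ maps $\phi$ to the uniform superposition of the paths, and maps any state orthogonal to $\phi$ to $I/m$. Testing for the uniform superposition gives the $Z$-channel with error probability $1/m$. Hence $C^\infty\ge\chi^\infty\ge Z_m$.

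\emph{Reduction to $\Lambda$.} Since $M=1$, the operator $\map E^\dag(\zeta\zeta^\dag)$ is positive definite, and Lemma~\ref{lem:limit}(iii) applies to each path with $L_a\ne0$. A path with $L_a=0$ has constant $\map B_a$ by Lemma~\ref{lem:limit}(ii), so it is a post-processing of the same form with $v_a=0$. Every limit network is thus a post-processing of a channel \eqref{eq:Lambda} with $v_a=F^\dag g_a$ and $\|g_a\|\le1$.

\emph{The bound $\chi(\Lambda)\le Z_m$.} Put $\beta=2^{-Z_m}$, and define $q\in(0,1)$ by $1-q=\beta m^{-1/(m-1)}$. Substitution gives
\begin{equation}\label{eq:q}
q+\frac{1-q}m=\beta,\qquad-\frac1m\log(m\beta)-\Big(1-\frac1m\Big)\log(1-q)=Z_m .
\end{equation}
Let $\Delta$ take the diagonal part of a matrix. Let $\Omega$ have entries $\Omega_{aa}=p_a$ and $\Omega_{ab}=\sqrt{p_ap_b}\,v_a^\dag v_b$ for $a\ne b$. It is a Gram matrix plus a non-negative diagonal matrix, and has trace 1. So $\tau=q\Omega+(1-q)\Delta(\Omega)$ is a state. It suffices to show that $D(\Lambda(\psi\psi^\dag)\|\tau)\le Z_m$ for every unit vector $\psi$, where $D(A\|B)=\tr A(\log A-\log B)$.

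Define $y\in\mathbb C^m$ by $y_a=\sqrt{p_a}\,v_a^\dag\psi$. Then $\Omega':=\Omega-yy^\dag\ge0$, because $I-\psi\psi^\dag\ge0$. With $A=\Delta(\Omega')$ we have $\Lambda(\psi\psi^\dag)=yy^\dag+A$. Also $\tau=\tau_1+\tau_2$, where
\[
\tau_1=q\,yy^\dag+(1-q)\Delta(yy^\dag),\qquad\tau_2=q\,\Omega'+(1-q)A .
\]
Joint convexity and homogeneity of $D$ give
\begin{equation}\label{eq:split}
D(\Lambda(\psi\psi^\dag)\|\tau)\le D(yy^\dag\|\tau_1)+D(A\|\tau_2).
\end{equation}
Since $\Delta(yy^\dag)\ge yy^\dag/m$, we have $\tau_1\ge\beta yy^\dag$. The first term is therefore at most $Z_m\|y\|^2$.

For the second term, work on the support of $A$, which contains that of $\Omega'$. The matrix $X=A^{-1/2}\Omega'A^{-1/2}$ is positive with unit diagonal. Hence $0\le X\le mI$ and $\tr AX=\tr A$. The Hiai--Petz inequality $D(A\|B)\le\tr A\log(A^{1/2}B^{-1}A^{1/2})$, valid for positive definite $A$ and $B$ \cite{HP}, gives
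\[
D(A\|\tau_2)\le-\tr A\log[qX+(1-q)I].
\]
On $[0,m]$, convexity gives
\[
-\log(qx+1-q)\le-\frac xm\log(m\beta)-\Big(1-\frac xm\Big)\log(1-q).
\]
Applying this to $X$ and using Eq.~\eqref{eq:q}, we get $D(A\|\tau_2)\le Z_m\tr A$. As $\|y\|^2+\tr A=1$, the right side of Eq.~\eqref{eq:split} is at most $Z_m$. Hence $\chi^\infty=Z_m$.

\emph{The classical capacity.} If $s_2\le1/(m-1)$, then $\Lambda$ is entanglement breaking by Lemma~\ref{lem:sep}. Such channels have $C=\chi$ \cite{Shor}, so $C^\infty=Z_m$.

Finally, if all paths use the same repeaters, all $v_a$ can be taken equal to one vector $v$. Then $\Lambda$ measures $\{vv^\dag,I-vv^\dag\}$ and prepares $\sum_a\sqrt{p_a}\,e_a$ or $\hat p$, respectively. It is entanglement breaking for every value of $s_2$. So $C^\infty=Z_m$ again, and Eq.~\eqref{eq:EB}, applied to this class of protocols, gives $Q^\infty_\leftrightarrow=P^\infty_\leftrightarrow=0$. \qed

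\section{Proof of Theorem \ref{thm:many}}\label{app:many}

Use the protocol of Eq.~\eqref{eq:g}, with $0<\theta<\pi/2$ and inputs in ${\rm span}(\phi,\phi')$. Put $\xi=\cos^2\theta$ and $\eta=s_2^2\sin^2\theta$. The vectors $h_0=m^{-1/2}\sum_ae_a$ and $h_1=m^{-1/2}\sum_a\omega^{-a}e_a$ are orthonormal, and for a state $\rho$,
\[
\Lambda(\rho)=A\rho A^\dag+\frac1m\sum_a(1-v_a^\dag\rho v_a)\,e_ae_a^\dag,\qquad A=\sqrt\xi\,h_0\phi^\dag+\sqrt\eta\,h_1\phi'^\dag .
\]
The receiver tests whether the path lies in ${\rm span}(h_0,h_1)$, and outputs an erasure flag if it does not. The diagonal term has weight at most $2/m$ in this span. As $m\to\infty$, the resulting qubit-to-qutrit channel, which does not depend on $n\ge2$, converges to
\begin{equation}\label{eq:erasure}
\rho\mapsto A\rho A^\dag\oplus(1-\tr A\rho A^\dag),\qquad A={\rm diag}(\sqrt\xi,\sqrt\eta).
\end{equation}

This is Filippov's generalised erasure channel, whose region of positive coherent information is known \cite{Filippov}. We check the case needed here, by a logarithmic-singularity argument as in Ref.~\cite{Siddhu}. Send half of $\sqrt\epsilon\ket0\ket\phi+\sqrt{1-\epsilon}\ket1\ket{\phi'}$, and put $t=\epsilon\xi+(1-\epsilon)\eta$. The output has eigenvalues $\epsilon\xi$, $(1-\epsilon)\eta$ and $1-t$. The joint state of reference and output has non-zero eigenvalues $t$, $\epsilon(1-\xi)$ and $(1-\epsilon)(1-\eta)$. Since $0<\eta<1$, the coherent information is
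\[
(2\xi-1)\,\epsilon\log(1/\epsilon)+O(\epsilon).
\]
Take $\xi=3/4$ and fix $\epsilon$ small enough that this is positive. By continuity of entropy it stays positive for all large $m$. Coherent information is an achievable quantum rate \cite{Devetak}, so $Q^\infty>0$ for these $m$.

For the assisted rate, take $\xi=s_2/(1+s_2)$, so that $\eta=s_2^2/(1+s_2)$, and take $\epsilon=\eta/(\xi+\eta)$. In the channel \eqref{eq:erasure} the test succeeds with probability
\[
\frac{2\xi\eta}{\xi+\eta}=\frac{2s_2^2}{(1+s_2)^2},
\]
and leaves a maximally entangled pair of qubits. For finite $m$, the success probability and the conditional state converge to these. The receiver announces the successes, and the parties distil at a rate given by the coherent information of the conditional state \cite{DW}, which tends to 1. This proves the bound on $Q^\infty_\leftrightarrow$.

The last claim follows from Theorem~\ref{thm:all}, because $Q\le Q_\leftrightarrow$ and both (b) and (c) require $s_1=1$ and $s_2>0$. \qed

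\end{document}
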